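# A Sharp Wilks Inequality and Bayesian Subset Regression for One-Parameter Generalized Linear Models With Arbitrary Design

Claude

*Autonomous unpublished manuscript*

This article develops a finite-sample theory of maximum likelihood and Bayesian subset regression (BSR) under two assumptions: the responses are independent draws from a one-parameter exponential family, and the link is continuous and monotone. The design, the coefficients, and the variance function are unrestricted, and the maximum likelihood estimator need not exist. For a model with $k\le n$ predictors, we prove an exponential moment inequality for the maximized log-likelihood ratio. It bounds the mean of this statistic by $(k/2)\log(n/k)+O(k\log\log n)$, and logistic regression shows that the constant $1/2$ cannot be lowered. This is the constant of the Bayesian information criterion (BIC), but here it comes from the upper bound theorem for convex polytopes. We deduce an oracle inequality for the BSR posterior defined by the extended BIC with parameter $\gamma$. With $P\ge n^\kappa$ candidate predictors and $\gamma>1$, the squared Hellinger risk is $O(s\log P/n)$ whenever the true model has an allowed size $s\ge1$. For $P=\lfloor n^\kappa\rfloor$, fixed $s$, $\gamma\ge0$, and model sizes up to $n$, the worst-case risk is $n^{-1+2\kappa(1-\gamma)/3+o(1)}$ if $1-3/(2\kappa)<\gamma\le1$, and it stays away from zero if $\gamma<1-3/(2\kappa)$.

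KEY WORDS: Extended Bayesian information criterion; Likelihood ratio; Oracle inequality; Posterior consistency; Upper bound theorem.

## 1. INTRODUCTION

Consider data $D^n=(y_i,x_i)_{i=1}^n$, where $y_i$ is a real response and $x_i\in\mathbb R^P$ is a vector of predictors. A generalized linear model (GLM) assigns to $y_i$ the density $p_{g(x_i'\beta)}$, where

$$p_\theta(y)=\exp\{\theta y-b(\theta)\} \tag{1}$$

and $g$ maps the linear predictor to the natural parameter. A subset model is a set $\xi\subset\{1,\dots,P\}$ outside which $\beta$ vanishes. The Bayesian subset regression (BSR) of Liang, Song, and Yu (2013) samples such models from

$$\Pi(\xi|D^n)\propto e^{-\rho|\xi|}\sup_{\operatorname{supp}\beta\subset\xi}\ \prod_{i=1}^n p_{g(x_i'\beta)}(y_i),\qquad |\xi|\le K,\qquad \rho=\tfrac12\log n+\gamma\log P. \tag{2}$$

The maximum a posteriori (MAP) model minimizes the extended BIC (EBIC) of Chen and Chen (2008).

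A main attraction of BSR is that it is meant to work for almost any sparse GLM. Its justification, however, is indirect. Liang, Song, and Yu apply a theorem of Jiang (2007) to an exact posterior, assuming bounded predictors and coefficients of bounded $\ell_1$-norm. They then pass to (2) by a Laplace expansion. That expansion is unavailable when a model separates binary responses, as the MAP models in their lymph node analysis do. They close by asking what should be done when the sample is too small for the approximation.

The underlying question concerns the likelihood itself. How much log-likelihood can $k$ predictors gain by fitting noise? In regular problems the gain is asymptotically $\chi^2_k/2$ (Wilks 1938), and Spokoiny (2012) gives finite-sample versions under moment and curvature conditions. The theory of sparse GLMs likewise restricts the design, the coefficients, or the variance function. This applies to penalized likelihood (Chen and Chen 2012; Barber and Drton 2015; Abramovich and Grinshtein 2016) and to Bayesian methods (Jeong and Ghosal 2021; Tang and Martin 2023; Lee, Chae, and Martin 2024; Li and Lu 2026).

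Three lines of work avoid such restrictions. For normal linear regression, penalized least squares is understood for every design (Birgé and Massart 2001). For binary logistic regression with $k\ge3$, Chardon, Pathak, and Zhivotovskiy (2026) identify $k\log(en/k)$ as the worst-case order of the log-likelihood ratio, up to constant factors. For general exponential families, Baraud and Chen (2024) and Chen (2024) obtain Hellinger risk bounds for every design by replacing maximum likelihood with rho-estimation, a construction based on robust tests.

This article treats the likelihood in all one-parameter GLMs at once. There are three main results.

- We prove a Wilks-type inequality that holds for every family (1), every continuous monotone link, and every design. When $k\to\infty$ and $\log(n/k)/\log\log n\to\infty$, it identifies the worst-case mean of the maximized log-likelihood ratio as $(1/2+o(1))\,k\log(n/k)$.
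- We prove a finite-sample oracle inequality for (2) itself, assuming that the responses belong to the family (1). For $\gamma>1$ and $P\ge n^\kappa$, it gives the rate $s\log P/n$, with constants depending only on $\gamma$ and $\kappa$. The predictors may be fixed, or iid with no moment conditions.
- For $P=\lfloor n^\kappa\rfloor$, fixed sparsity, and $K=n$, we find the exact exponent of the worst-case risk. Uniform consistency begins at $\gamma=1-3/(2\kappa)$, and the optimal exponent begins at $\gamma=1$.

Section 2 presents the likelihood inequality, and Section 3 applies it to BSR. Section 4 gives matching lower bounds, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. THE LIKELIHOOD RATIO OF A SUBSET MODEL

### 2.1 The Model

The densities (1) are taken with respect to a $\sigma$-finite measure on $\mathbb R$, and $\theta$ ranges over an open interval $\Theta$ on which $b$ is finite. We assume the following throughout.

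(A$_1$) The responses are independent, and $y_i$ has density $p_{\theta_i^0}$ for some $\theta_i^0\in\Theta$.

(A$_2$) The function $g:\mathbb R\to\Theta$ is continuous and monotone.

These conditions cover logistic, probit, Poisson, and exponential regression. They also cover normal, gamma, and negative binomial regression with known dispersion. The true parameters $\theta_i^0$ need not have the form $g(x_i'\beta)$.

The design is fixed except in Section 3.2, and $n\ge3$. The letter $C$ denotes an absolute constant that may change from line to line. Write $h^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2$, and define

$$\Lambda(\beta)=\sum_{i=1}^n\log\frac{p_{g(x_i'\beta)}(y_i)}{p_{\theta_i^0}(y_i)},\qquad H(\beta)=\sum_{i=1}^n h^2\big(g(x_i'\beta),\theta_i^0\big),\qquad \mathrm{KL}(\beta)=-E\Lambda(\beta).$$

Thus $H(\beta)/n$ is the squared Hellinger distance to the truth, averaged over the design.

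### 2.2 A Universal Wilks Inequality

In this section we consider one model, so that $x_i,\beta\in\mathbb R^k$.

**Theorem 2.1.** Assume (A$_1$) and (A$_2$). For $1\le k\le n$ and $0<\epsilon\le1/2$,

$$E\sup_{\beta\in\mathbb R^k}\exp\Big\{(1-\epsilon)\Lambda(\beta)+\frac\epsilon8H(\beta)\Big\}\le\binom{2n}{\lfloor k/2\rfloor}\Big(\frac{C\log(en)}{\epsilon}\Big)^{4k}. \tag{3}$$

The left side is also at most $\binom nk(C/\epsilon)^k$.

**Corollary 2.1.** Under the same conditions, let $\hat\Lambda=\sup_\beta\Lambda(\beta)$.

(i) (Tail) For $t\ge2k$,
$$\Pr(\hat\Lambda\ge t)\le\binom{2n}{\lfloor k/2\rfloor}\Big(\frac{Ct\log(en)}{k}\Big)^{4k}e^{-t}.$$

(ii) (Mean) $E\hat\Lambda\le(k/2)\log(n/k)+Ck\log\log n$.

(iii) (Sharpness) Let $19\le k\le n$ and $j=\lfloor(k-1)/2\rfloor$. There is a correctly specified logistic regression in which $\hat\Lambda\ge(j-2j^{2/3})\log(n/k)$ with probability at least $1-j^{-1/3}$.

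Several comments are in order.

- Since $\hat\Lambda\ge0$ in a correctly specified model, (ii) and (iii) give the constant $1/2$ announced in Section 1. Schwarz (1978) obtained $(k/2)\log n$ from a Gaussian integral. Here it arises because a $k$-dimensional polyhedron with $2n$ facets has at most of order $n^{\lfloor k/2\rfloor}$ vertices (McMullen 1970).
- In a correctly specified model, (i) gives likelihood ratio confidence sets that are valid at every sample size. The cutoff depends only on $n$, $k$, and the level.
- Suppose the model is correctly specified and $\Lambda(\hat\beta)\ge\hat\Lambda-1$. The second bound of Theorem 2.1 with $\epsilon=1/2$, together with Jensen's inequality, gives $EH(\hat\beta)/n\le Ck\log(en/k)/n$. Maximum likelihood therefore satisfies a bound of the order known for rho-estimators. Unlike them, it is not claimed to be robust.

## 3. BAYESIAN SUBSET REGRESSION

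### 3.1 Posterior Consistency

Let $\gamma\ge0$ and $1\le K\le n$ in (2). Let $\Lambda_\xi$ be the supremum of $\Lambda$ over model $\xi$, which is almost surely finite by Theorem 2.1. Let $\hat\beta_\xi$ be any measurable choice supported on $\xi$ with $\Lambda(\hat\beta_\xi)\ge\Lambda_\xi-1$. Such a choice exists even under separation. Write $|\beta|$ for the number of nonzero entries of $\beta$, and put

$$\mathcal L(\xi)=\frac18H(\hat\beta_\xi)+\rho|\xi|,\qquad m_\epsilon=1+C\Big(\frac{\log(en)}\epsilon\Big)^{8/3}\big(P^{1-\gamma}e^{2\epsilon\rho}\big)^{2/3}.$$

**Theorem 3.1.** Assume (A$_1$) and (A$_2$), and let $0<\epsilon\le1/2$.

(i) (Oracle inequality)
$$E\sum_\xi\Pi(\xi|D^n)\mathcal L(\xi)\le\frac1\epsilon\Big[\inf_{|\beta|\le K}\{\mathrm{KL}(\beta)+\rho|\beta|\}+m_\epsilon\Big].$$

(ii) (Exponential concentration) If $\theta_i^0=g(x_i'\beta^*)$ for all $i$, with $|\beta^*|=s\le K$, then
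$$E\sum_\xi\Pi(\xi|D^n)e^{\epsilon\mathcal L(\xi)}\le e^{\rho s+m_\epsilon}.$$

Both statements remain true if $\Pi(\cdot|D^n)$ is replaced by the point mass at a MAP model.

To read off rates, define the risk and the oracle error by

$$R_n=\frac1nE\sum_\xi\Pi(\xi|D^n)H(\hat\beta_\xi),\qquad \mathcal O_n=\inf_{|\beta|\le K}\{\mathrm{KL}(\beta)+|\beta|\log(nP)\}.$$

**Corollary 3.1.** Assume (A$_1$) and (A$_2$).

(i) If $\gamma>1$ and $P\ge n^\kappa$ with $\kappa>0$, then $R_n\le C_{\gamma,\kappa}(\mathcal O_n+1)/n$, where $C_{\gamma,\kappa}$ depends only on $\gamma$ and $\kappa$.

(ii) If $0\le\gamma\le1$, then $R_n\le C\{\mathcal O_n\log(nP)+P^{2(1-\gamma)/3}\log^7(nP)\}/n$.

Two features of these bounds deserve mention.

- For a true model of size $1\le s\le K$, part (i) gives $R_n=O(s\log P/n)$. When $s\le P^{1-c}$ for a fixed $c>0$, this is the order known to be minimax for prediction in regular designs (Abramovich and Grinshtein 2016).
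- The exact posterior under a fixed Gaussian prior has no such uniform guarantee. For example, take a normal mean $\beta$ with unit noise variance and prior $N(0,\sigma^2)$. The posterior mean has bias $-\beta/(1+n\sigma^2)$, so the squared Hellinger loss tends to its maximum value 2 as $\beta\to\infty$, for every $n$. In this sense (2) is safer than the posterior it was designed to approximate.

### 3.2 Random Predictors

Suppose now that the pairs $(x_i,y_i)$ are iid, that $x_i$ has an arbitrary law $\nu$, and that $y_i$ has conditional density $p_{\theta^0(x_i)}$ for a measurable function $\theta^0$. The loss used by Jiang (2007) and by Liang, Song, and Yu (2013) is

$$d^2(\beta)=\int h^2\big(g(x'\beta),\theta^0(x)\big)\,\nu(dx).$$

**Theorem 3.2.** In this setting, under (A$_2$),

$$E\sum_\xi\Pi(\xi|D^n)\,n\,d^2(\hat\beta_\xi)\le4+E\sum_\xi\Pi(\xi|D^n)\big\{3H(\hat\beta_\xi)+4|\xi|\log(9nP)\big\}.$$

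Consequently, for $\gamma>0$, Corollary 3.1 holds with $d^2$ in place of $H/n$. Here $\mathrm{KL}(\beta)$ is averaged over the design, and the constants are multiplied by a factor depending only on $\gamma$.

### 3.3 Sure Screening

Return to a fixed design. Let $q_j=\sum_{\xi\ni j}\Pi(\xi|D^n)$ be the marginal inclusion probability of predictor $j$, and let $\hat\xi=\{j:q_j>1/2\}$. Define

$$\Delta_j=\inf\{H(\beta)/8+\rho|\beta|:\beta_j=0\}.$$

This number is large when no sparse model omitting predictor $j$ is close to the truth. Unlike the identifiability condition of Liang, Song, and Yu (2013), it does not refer to the posterior.

**Corollary 3.2.** Under the conditions of Theorem 3.1(ii), with $\xi_*=\operatorname{supp}\beta^*$,

$$\Pr(\xi_*\not\subset\hat\xi)\le2\sum_{j\in\xi_*}e^{\rho s+m_\epsilon-\epsilon\Delta_j},\qquad E|\hat\xi|\le\frac{2(\rho s+m_\epsilon)}{\epsilon\rho}.$$

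In particular, let $\gamma>1$, $P\ge n^\kappa$, and $s\ge1$. Suppose that $\min_{j\in\xi_*}\Delta_j$ exceeds a sufficiently large multiple of $s\log P$. Then $\hat\xi$ contains the true model with probability tending to one, and its expected size is $O(s)$.

## 4. HOW LARGE MUST $\gamma$ BE?

The term $P^{2(1-\gamma)/3}$ in Corollary 3.1 has the correct exponent. Fix $\kappa>0$, $\gamma\ge0$, and $s\ge1$, and take $P=\lfloor n^\kappa\rfloor$ and $K=n$. Let $R_n^*$ be the supremum of $R_n$ over all families, links, and fixed designs satisfying (A$_1$) and (A$_2$), with $\theta_i^0=g(x_i'\beta^*)$ and $|\beta^*|\le s$.

**Theorem 4.1.** As $n\to\infty$, the following hold for any choice of the fits $\hat\beta_\xi$.

(i) If $\gamma\ge1$, then $R_n^*=n^{-1+o(1)}$.

(ii) If $1-3/(2\kappa)<\gamma<1$, then $R_n^*=n^{-1+2\kappa(1-\gamma)/3+o(1)}$. The same holds for the MAP model, and for every cap with $P^{2(1-\gamma)/3}\le K\le n$.

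(iii) If $\gamma<1-3/(2\kappa)$, then $\liminf R_n^*>0$.

The lower bounds in (ii) and (iii) are attained by logistic regressions with iid responses.

Under regularity conditions, EBIC is selection consistent for $\gamma>1-1/(2\kappa)$ (Chen and Chen 2012). For $\kappa>1$, Liang, Song, and Yu (2013) suggest the range $1-1/\kappa<\gamma<1$. By Theorem 4.1, every fixed $\gamma$ in that range gives consistent density estimation in all one-parameter GLMs of fixed sparsity. Every such $\gamma$ also loses a power of $n$ in the worst case. The example behind (ii) has rare events, with an intercept of order $-\log n$, so it lies outside the assumptions of those articles.

## 5. DISCUSSION

The BSR posterior can be justified without regarding it as an approximation. The two terms of its penalty pay for two different searches. The term $\log P$ pays for choosing a predictor. The term $\frac12\log n$ pays for fitting its coefficient in the least favorable GLM.

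The results have limits. The absolute constants are not optimized, and we do not know whether the $\log\log n$ term in Corollary 2.1 is needed. The responses must belong to the assumed family, and unknown dispersion is not covered. We prove density estimation and screening bounds, but not that the posterior probability of the true model tends to one. Finally, Theorem 4.1 concerns the worst case, and a smaller $\gamma$ may be preferable for a regular design.

## APPENDIX: THEORETICAL PROOFS

### A.1 Three Lemmas

**Lemma A.1.** Let $y\sim p_{\theta^0}$ and $L(\theta)=p_\theta(y)/p_{\theta^0}(y)$.

(a) The function $\log L$ is concave.

(b) For $1/2\le\lambda<1$, the quantity $1-EL(\theta)^\lambda$ is nondecreasing as $\theta$ moves away from $\theta^0$ in either direction. It is at least $(1-\lambda)h^2(\theta,\theta^0)$.

(c) If $T$ is a finite set of parameters between $\theta^0$ and $\theta$, endpoints allowed, then for $z>1$,
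$$\Pr\{\max_TL\ge z\}\le h^2(\theta,\theta^0)/(\sqrt z-1)^2.$$

*Proof.* Part (a) is the convexity of $b$.

For (b), the derivative of $\log EL(\theta)^\lambda$ is $\lambda\{b'(\lambda\theta+(1-\lambda)\theta^0)-b'(\theta)\}$, which gives the monotonicity. Hölder's inequality and $EL=1$ give
$$EL^\lambda\le(1-h^2/2)^{2(1-\lambda)}\le1-(1-\lambda)h^2.$$

For (c), assume by symmetry that $\theta\ge\theta^0$. The sets $\{y:L(t)\ge z\}$, $t\in T$, are upper half-lines or empty. Their union $U$ is therefore one of them, say the one for $t_*$. The family is stochastically increasing, so $\Pr_\theta(U)\ge\Pr_{t_*}(U)\ge z\Pr_{\theta^0}(U)$. Hence
$$h^2\ge\{\Pr\nolimits_\theta(U)^{1/2}-\Pr\nolimits_{\theta^0}(U)^{1/2}\}^2\ge(\sqrt z-1)^2\Pr\nolimits_{\theta^0}(U).\qquad\square$$

For the next two lemmas, let $x_1,\dots,x_n\in\mathbb R^k$ with $n\ge k$, and let $T_1,\dots,T_n\subset\mathbb R$ be finite sets of *knots*. A knot $t\in T_i$ defines the hyperplane $\{\beta:x_i'\beta=t\}$. Assume *general position*: any $k$ of the $x_i$ are linearly independent, and no point lies on $k+1$ hyperplanes.

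A *vertex* is a point $v$ on $k$ hyperplanes. Their indices form a $k$-element set $S(v)$, and we write $v_i=x_i'v$. A point on no hyperplane is *generic*. For a step function $F$, write $\Delta F(t)=F(t+)-F(t-)$. For a measure $\mu$, write $\mu(u,u')$ for the mass strictly between $u$ and $u'$, in either order.

**Lemma A.2.** Let $F_i\ge0$ be constant on each component of $\mathbb R\setminus T_i$ and zero on the unbounded components. For every generic $\beta$,

$$\prod_iF_i(x_i'\beta)\le\sum_v\ \prod_{i\in S(v)}|\Delta F_i(v_i)|\prod_{i\notin S(v)}F_i(v_i).$$

*Proof.* First suppose that the $F_i$ are indicators and that the left side is 1. Let $I_i$ be the largest closed interval containing $x_i'\beta$ on which $F_i=1$ away from the knots. The polytope $\{\tilde\beta:x_i'\tilde\beta\in I_i\text{ for all }i\}$ is nonempty and bounded, so it has an extreme point $v$. This point is a vertex. For $i\in S(v)$, the value $v_i$ is an endpoint of $I_i$. For the other $i$, it lies in $I_i$ and is not a knot. The term of $v$ therefore equals 1.

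In general, apply this case to the indicators $1\{F_i>z_i\}$ and integrate over $(z_1,\dots,z_n)\in(0,\infty)^n$, using $\int_0^\infty|\Delta1\{F_i>z\}|\,dz=|\Delta F_i|$. $\square$

The next lemma is a weighted form of the sampling argument of Clarkson and Shor (1989). The vertex count in its proof is due to Seidel (1995). Dutta, Ezra, and Ghosh (2016) use related counts to bound packing numbers.

**Lemma A.3.** Let $o_i\notin T_i$, and let $\omega_i$ be a measure on $T_i$ of total mass at most 1. Then

$$\sum_v\ \prod_{i\in S(v)}\omega_i\{v_i\}\prod_{i\notin S(v)}e^{-\omega_i(o_i,v_i)}\le2e^k\binom{2n}{\lfloor k/2\rfloor}.$$

*Proof.* Keep each knot $t\in T_i$ independently with probability $1-e^{-\omega_i\{t\}}$. Let $Q$ be the set of $\beta$ such that, for every $i$, no kept knot lies strictly between $o_i$ and $x_i'\beta$. This is a polyhedron defined by at most $2n$ half-spaces.

A vertex $v$ is an extreme point of $Q$ if its $k$ knots are kept and $v\in Q$. We have
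$$(1-e^{-\omega_i\{t\}})e^{-\omega_i(o_i,t)}\ge\omega_i\{t\}/e.$$
The probability of that event is therefore at least $e^{-k}$ times the term of $v$.

It remains to show that $Q$ has at most $2\binom{2n}{\lfloor k/2\rfloor}$ extreme points. By general position, each lies on exactly $k$ facets and $k$ edges. Fix a linear function that is constant on no edge. At an extreme point, some $\lceil k/2\rceil$ edges all ascend or all descend. The point is then the unique minimizer or the unique maximizer on the face spanned by those edges. That face is cut out by $\lfloor k/2\rfloor$ of the bounding hyperplanes, which gives the count. $\square$

### A.2 Proof of Theorem 2.1

Lemma A.2 alone gives the second bound. It is wasteful near the truth, where the variation of a likelihood ratio can be of order $h$ while the available decay is of order $h^2$. To prove (3), we treat the small fluctuations separately.

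*Step 1: Reduction to step functions.* By continuity and monotone convergence, it suffices to take the supremum over a finite set $\mathcal B\subset\mathbb R^k$. By a change of sign, we may assume that $g$ is nondecreasing.

For each $i$, attach the parameter $g(u)$ to each distinct value $u=x_i'\beta$, $\beta\in\mathcal B$. Insert one more point $o_i$, with attached parameter $\theta_i^0$, at a position that keeps the parameters in nondecreasing order. Place a knot between each pair of consecutive points, and one beyond each end. This defines a nondecreasing step function $\theta_i(u)$ on the bounded components of $\mathbb R\setminus T_i$. Perturb the $x_i$ and the knots into general position, by so little that $o_i$ and all $x_i'\beta$, $\beta\in\mathcal B$, stay in their components.

Put $\lambda=1-\epsilon/2$ and $r=2\log(en)/\epsilon\ge4$. On the bounded components, define
$$Z_i(u)=\{p_{\theta_i(u)}(y_i)/p_{\theta_i^0}(y_i)\}^\lambda,$$
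and set $Z_i=0$ on the unbounded ones. Let $\delta_i=1-EZ_i\in[0,1]$. Then $Z_i(o_i)=1$. By Lemma A.1, $Z_i$ is unimodal and $\delta_i$ is monotone on each side of $o_i$. On the bounded components,

$$\delta_i(u)\ge\tfrac\epsilon2h^2(\theta_i(u),\theta_i^0). \tag{4}$$

Set $F_i=Z_ie^{\delta_i/2}$, so that $EF_i\le e^{-\delta_i/2}$. Let $W$ be the maximum of $\prod_iF_i(x_i'\beta)$ over generic $\beta$, and let $\tau=(1-\epsilon)/\lambda\in[1/2,1-\epsilon/2]$. By (4), the supremum over $\mathcal B$ in (3) is at most $W^\tau$.

*Step 2: Variation bounds.* For $z\ge0$ let $\psi(z)=\int_1^z\min(|w-1|,1)\,dw$. Define measures on $T_i$ by

$$\ell_i\{t\}=E|\Delta Z_i(t)|,\qquad \mu_i\{t\}=E|\Delta\psi(Z_i)(t)|+|\Delta\delta_i(t)|\le2\ell_i\{t\}.$$

The total variation of $Z_i$ is $2\max Z_i$. Lemma A.1(c), applied on both sides of $o_i$, gives $\Pr(\max Z_i\ge z)\le Cz^{-1/\lambda}$ for $z\ge2$. Hence

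$$\ell_i(\mathbb R)\le C/\epsilon. \tag{5}$$

It follows that $\sum_tE|\Delta F_i(t)|\le C/\epsilon$. Lemma A.2, independence, and $EF_i\le1$ now give $EW\le\binom nk(C/\epsilon)^k$. Since $EW^\tau\le(EW)^\tau$, the second bound of the theorem follows.

Next take $u$ in a bounded component, and write $h^2=h^2(\theta_i(u),\theta_i^0)$. Let $Z^*$ be the maximum of $Z_i$ from $o_i$ to $u$. By unimodality, the variation of $\psi(Z_i)$ over this range is at most
$$2\psi(Z^*)+\tfrac12(1-Z_i(u))_+^2.$$
The second term has mean at most $2h^2$, because $1-L^\lambda\le2(1-\sqrt L)$ for $L\le1$. For the first term, Lemma A.1(c) gives

$$E\psi(Z^*)=\int_1^\infty\min(z-1,1)\Pr(Z^*>z)\,dz\le\frac1{2n}+Ch^2\int_{1+n^{-1/2}}^2\frac{dz}{z-1}+Ch^2\int_2^\infty z^{-1/\lambda}dz.$$

The right side is at most $1/(2n)+Crh^2$. By (4) and the monotonicity of $\delta_i$, we obtain $\mu_i(o_i,u)\le1/n+Cr^2\delta_i(u)$. On the unbounded components $\delta_i=1$, and the same bound follows from (5).

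Thus there is an absolute constant $C_1$ such that $\alpha=1/(C_1r^2)$ satisfies

$$\alpha\mu_i(\mathbb R)\le1,\qquad EF_i(u)\le\exp\{1/n-\alpha\mu_i(o_i,u)\}\quad\text{for }u\notin T_i. \tag{6}$$

*Step 3: Splitting off small fluctuations.* Let $\chi(z)$ be $\log z$ truncated to $[-1/r,1/r]$, with $\chi(0)=-1/r$. Put $B(z)=ze^{-\chi(z)}$ and $A_i=\chi(Z_i)+\delta_i/2$. Then $F_i=e^{A_i}B(Z_i)$ and $A_i\le1$. For $z,z'\ge0$,

$$|B(z)-B(z')|+|\chi(z)-z-\chi(z')+z'|\le Cr|\psi(z)-\psi(z')|, \tag{7}$$

$$|\chi(z)-\chi(z')|^2\le C|\psi(z)-\psi(z')|. \tag{8}$$

To verify (7), compare derivatives. Inside the window $[e^{-1/r},e^{1/r}]$, we have $B'=0$ and $|\chi'-1|\le2\psi'$. Outside it, $|B'|\le2$, $|\chi'-1|=1$, and $\psi'\ge1/(2r)$. For (8), project $z$ and $z'$ onto the window. There $\chi$ is 2-Lipschitz, and $|\int_z^{z'}|w-1|\,dw|\ge(z-z')^2/4$.

Now *mark* each knot $t\in T_i$ with probability $1-e^{-M\mu_i\{t\}}$, independently of the data and of the other knots. Here $M=C_2r^2$, with $C_2$ chosen below. Let $\Omega$ be the maximum of
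$$\sum_i\{A_i(x_i'\beta)-A_i(x_i'\tilde\beta)\}$$
over generic $\beta,\tilde\beta$ that are not separated by any marked hyperplane. We claim that

$$Ee^{r\Omega}\le e^{Crk}. \tag{9}$$

By (5), the $i$th line can be cut at no more than $Cn/\epsilon$ nonrandom knots so that each resulting open piece has $\ell_i$-mass at most $1/n$. Fix two pieces $I,I'$. If they differ, choose non-knots $u\in I$ and $u'\in I'$ such that every knot between $u$ and $u'$ separates all of $I$ from all of $I'$. If they coincide, take $u=u'$. Put

$$U=\max_I\chi(Z_i)-\min_{I'}\chi(Z_i),\qquad U_0=\chi(Z_i(u))-\chi(Z_i(u')).$$

By (7), (8), and the definition of $\mu_i$,
$$|EU_0|\le Cr\mu_i(u,u'),\qquad EU_0^2\le C\mu_i(u,u').$$
Also $0\le U-U_0\le4/r$ and $E(U-U_0)\le4/n$. The function $\delta_i$ varies by at most $1/n$ on each piece, and $|\delta_i(u)-\delta_i(u')|\le\mu_i(u,u')$. Since $|rU|\le2$, the inequality $e^x\le1+x+2x^2$ for $|x|\le2$ gives

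$$E\exp\{r(\max_IA_i-\min_{I'}A_i)\}\le\exp\{C_2r^2\mu_i(u,u')+Cr/n\}$$

for an absolute constant $C_2$. This fixes $M$.

The probability that no knot between $u$ and $u'$ is marked is $e^{-M\mu_i(u,u')}$, which cancels the first term in the exponent. Multiplying over $i$, each ordered pair of cells formed by the cutting hyperplanes contributes at most $e^{Cr}$ to $Ee^{r\Omega}$. There are at most $(1+Cn^2/\epsilon)^k\le e^{Crk}$ such cells. This proves (9).

*Step 4: Counting vertices.* Fix a generic $\beta$. Remove the marked knots from the $i$th line, and let $I_i$ be the component containing $x_i'\beta$. Apply Lemma A.2 to the functions $B(Z_i)1_{I_i}$. Whatever $I_i$ is, the absolute jump of this function at $t$ is at most

$$J_i(t)=|\Delta B(Z_i)(t)|+1\{t\text{ is marked}\}\{B(Z_i(t-))+B(Z_i(t+))\}.$$

If a vertex $v$ has a nonzero term, then $v_i\in I_i$ for $i\notin S(v)$, and $v_i$ lies in the closure of $I_i$ for $i\in S(v)$. By linear independence, there is a generic $\tilde\beta$ arbitrarily close to $v$ with $x_i'\tilde\beta\in I_i$ for all $i$. Since $A_i\le1$, it follows that

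$$\sum_iA_i(x_i'\beta)\le\Omega+k+\sum_{i\notin S(v)}A_i(v_i).$$

Consequently $W\le e^{\Omega+k}G$, where

$$G=\sum_v\ \prod_{i\in S(v)}J_i(v_i)\prod_{i\notin S(v)}F_i(v_i).$$

By (7) and $EB(Z_i)\le2$, we have $EJ_i(t)\le Cr^2\mu_i\{t\}$. Factors with different indices $i$ are independent. Hence (6) and Lemma A.3, with $\omega_i=\alpha\mu_i$, give

$$EG\le e\,(Cr^2/\alpha)^k\cdot2e^k\binom{2n}{\lfloor k/2\rfloor}\le(Cr)^{4k}\binom{2n}{\lfloor k/2\rfloor}.$$

Finally, $\tau\le1-\epsilon/2\le r/(r+1)$. Monotonicity of moments and Hölder's inequality give

$$(EW^\tau)^{1/\tau}\le\big(EW^{r/(r+1)}\big)^{(r+1)/r}\le e^k\,(Ee^{r\Omega})^{1/r}\,EG.$$

Together with (9) and $\tau\le1$, this proves (3). $\square$

### A.3 Proof of Corollary 2.1

For (i), apply Markov's inequality to (3) with $\epsilon=k/t$. For (ii), apply Jensen's inequality with $\epsilon=1/\{2\log(en)\}$, and use

$$\binom{2n}{\lfloor k/2\rfloor}\le(4en/k)^{k/2}. \tag{10}$$

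Dividing by $1-\epsilon$ adds only $O(k)$.

For (iii), we use the classical neighborliness of the moment curve (Gale 1963). Take $x_i=(1,i,\dots,i^{k-1})'$, and let the responses be iid Bernoulli with mean $(j-j^{2/3})/n$. By Chebyshev's inequality, the number $N$ of successes lies in $[j-2j^{2/3},j]$ with probability at least $1-j^{-1/3}$. On this event, the polynomial
$$\tfrac12-\prod_{l:y_l=1}(i-l)^2$$
has degree at most $k-1$ in $i$. It is positive at the successes and negative at the failures. The supremum of the likelihood is therefore 1, and $\hat\Lambda\ge N\log(n/k)$. $\square$

### A.4 Proofs of Theorem 3.1 and Its Corollaries

Let

$$\Gamma=\sum_{|\xi|\le K}e^{-(1-2\epsilon)\rho|\xi|}\sup_{\operatorname{supp}\beta\subset\xi}\exp\{(1-\epsilon)\Lambda(\beta)+\epsilon H(\beta)/8\}.$$

By Lemma A.1(b), the empty model contributes at most 1 to $E\Gamma$. Now use (3), (10), $\binom Pk\le(eP/k)^k$, and $P\sqrt n\,e^{-\rho}=P^{1-\gamma}$. The models of size $k\ge1$ contribute at most $(m/k)^{3k/2}$, where

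$$m^{3/2}=C\{\log(en)/\epsilon\}^4P^{1-\gamma}e^{2\epsilon\rho}.$$

Therefore
$$E\Gamma\le\sum_{k\ge0}(m^k/k!)^{3/2}\le e^{3m/2}\le e^{m_\epsilon-1}.$$

Fix $\beta$ with $|\beta|\le K$, and put $V=\rho|\beta|-\Lambda(\beta)$. The normalizing sum $\sum_\xi e^{\Lambda_\xi-\rho|\xi|}$ has a term that is at least $e^{-V}$. With $w_\xi=\exp(\Lambda_\xi-\rho|\xi|+V)$, we obtain

$$\Pi(\xi|D^n)\le\min(1,w_\xi)\le w_\xi^{1-\epsilon}.$$

A MAP model has $w_\xi\ge1$, so its point mass obeys the same bound. Since $\Lambda_\xi\le\Lambda(\hat\beta_\xi)+1$,

$$\sum_\xi\Pi(\xi|D^n)e^{\epsilon\mathcal L(\xi)}\le e^{1+(1-\epsilon)V}\,\Gamma. \tag{11}$$

For $\beta=\beta^*$ we have $V=\rho s$, which gives part (ii). For part (i), take logarithms in (11), apply Jensen's inequality on both sides, and use $EV=\rho|\beta|+\mathrm{KL}(\beta)\ge0$.

For Corollary 3.1(i), take $\epsilon=(\gamma-1)/(4\gamma+2/\kappa)$. Then $2\epsilon\rho\le\frac12(\gamma-1)\log P$, so $m_\epsilon$ is bounded in terms of $\gamma$ and $\kappa$. For Corollary 3.1(ii), take $\epsilon=1/\{2\log(nP)\}$, so that $2\epsilon\rho\le1$.

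For Corollary 3.2, every model omitting $j$ has $\mathcal L(\xi)\ge\Delta_j$. Theorem 3.1(ii) gives $E(1-q_j)\le\exp(\rho s+m_\epsilon-\epsilon\Delta_j)$. Markov's inequality and a union bound yield the first claim. The second follows from Theorem 3.1(i) and
$$|\hat\xi|\le2\sum_jq_j=2\sum_\xi\Pi(\xi|D^n)|\xi|.\qquad\square$$

### A.5 Proof of Theorem 3.2

We use the symmetrization argument of Vapnik and Chervonenkis (1971). Put $f_\beta(x)=h^2(g(x'\beta),\theta^0(x))/2\in[0,1]$, and let

$$V_\xi=\sup_{\operatorname{supp}\beta\subset\xi}\{nd^2(\beta)-3H(\beta)\}/4.$$

Let $t_i$ be independent uniform variables on $[0,1]$, and let $(\tilde x_i,\tilde t_i)$ be independent copies of $(x_i,t_i)$. Write $e_i=1\{f_\beta(x_i)>t_i\}$, and define $\tilde e_i$ likewise. By Jensen's inequality,

$$Ee^{V_\xi}\le E\sup_\beta\exp\Big\{\frac12\sum_i(\tilde e_i-3e_i)\Big\}.$$

By Lemma A.1(b) with $\lambda=1/2$ and (A$_2$), each indicator records whether a linear predictor lies outside an interval. The $2n$ indicators are thus determined by the position of $\beta$ relative to at most $4n$ hyperplanes. They take at most $(8n+1)^{|\xi|}$ joint values.

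Exchange each $(x_i,t_i)$ with its copy independently with probability $1/2$. This preserves the joint law. For each fixed pattern, the exponential has mean at most 1 over the exchanges, because $(e^{1/2}+e^{-3/2})/2<1$. Hence $Ee^{V_\xi}\le(9n)^{|\xi|}$.

Since $\sum_\xi P^{-|\xi|}\le e$, we obtain $E\max_\xi\{V_\xi-|\xi|\log(9nP)\}\le1$. This proves the displayed inequality. For the last assertion, apply Theorem 3.1(i) conditionally on the design, and use $\log(9nP)\le C(1+1/\gamma)\rho$. $\square$

### A.6 Proof of Theorem 4.1

The upper bounds follow from Corollary 3.1, whose proof also covers the MAP model. The lower bound in (i) is the usual two-point bound for a normal mean equal to $0$ or $n^{-1/2}$.

*Part (ii): The design.* We construct predictors that identify rare successes both through their indices and through their coefficients. Put $a=2\kappa(1-\gamma)/3$, so that $0<a<\min(1,\kappa)$. Fix $a'$ with
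$$\max\{0,(3a-1)/2\}<a'<a.$$
Let $D$ be a large fixed integer, and let $F$ be the largest integer with $F(1-a')<D(\kappa-a')$. Set

$$w=\lfloor n^{(1-a')/D}\rfloor,\qquad v=w^D,\qquad N=n/v\sim n^{a'}.$$

Let the responses be iid Bernoulli with mean $1/v$, and let one predictor be the intercept. Divide the observations into groups of $D+2F$ cells, each cell containing $v$ observations. Fewer than $(D+2F)v$ observations are left over.

In each group, $D$ cells are *numeric*, and their observations are labeled $z=1,\dots,v$. The other $2F$ cells are *coded*, and their observations are labeled by the words in $\{1,\dots,w\}^D$. Define the following vectors, which vanish wherever no value is specified.

- The vector $u_0$ equals $-z^2$ on the numeric cells and 1 on the coded cells.
- For $l=1,\dots,D$, the vectors $u_{2l-1}$ and $u_{2l}$ equal $z$ and $-1$, respectively, on numeric cell $l$.

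There are $2FD$ pairs consisting of a coded cell and a digit position. Split them into $2D$ lists of length $F$. For list $l$ and an assignment $\sigma\in\{1,\dots,w\}^F$ of digits to its pairs, define a vector $m_{l,\sigma}$ supported on the coded cells. Its entry at an observation counts the pairs in list $l$ that belong to the observation's cell and at which its digit differs from $\sigma$.

The predictors of the group are $u_0$ and all the vectors $u_l-4m_{l,\sigma}$, $1\le l\le2D$. By the choice of $F$, the total number of predictors is $O(Nw^F)=o(P)$. Fill the remaining columns arbitrarily.

*Part (ii): A model with large weight.* Call a group *good* if each of its cells contains exactly one success. Groups are good independently, each with probability at least $e^{-(D+2F)}$.

In a good group, let $z_l$ label the success in numeric cell $l$. For each list, select the predictor whose assignment agrees with the successes in the coded cells. Give $u_0$ the coefficient 1. Give the selected predictors numbered $2l-1$ and $2l$ the coefficients $2z_l$ and $z_l^2-1/2$. All these coefficients are at least $1/2$.

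On numeric cell $l$, the resulting combination is $1/2-(z-z_l)^2$. On a coded cell, it is 1 at the success and at most $-1$ elsewhere. Thus $2D+1$ predictors separate the responses of the group.

Keep the intercept at its true value and scale this combination to infinity. The group then increases $\Lambda_\xi-\rho|\xi|$ by at least

$$(D+2F)\log v-(2D+1)\rho\ge\{3D(a-a')-\gamma\kappa-5/2-o(1)\}\log n.$$

For $D$ large enough, this exceeds $\log n$ eventually. Using all good groups requires $O(N)=o(K)$ predictors. Hence, for some $0<c<1$ and with probability tending to one, an allowed model satisfies

$$\Lambda_\xi-\rho|\xi|\ge cN\log n.$$

On the other hand, $\sum_\xi e^{-\rho|\xi|}\le\exp(Pe^{-\rho})$, and $Pe^{-\rho}\le n^{(3a-1)/2}=o(N)$. On the same event, therefore, every MAP model and all but $o(1)$ of the posterior mass satisfy

$$\Lambda_\xi>(c/2)N\log n. \tag{12}$$

*Part (ii): Such models have large loss.* Fix a model with design matrix $X_\xi$. Its log-likelihood is smooth and bounded above, so it has a maximizing sequence along which the gradient tends to zero. A subsequential limit $\hat p\in[0,1]^n$ of the fitted probabilities satisfies $X_\xi'\hat p=X_\xi'y$.

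Write $\operatorname{Ent}$ and $\operatorname{kl}$ for the Bernoulli entropy and divergence. The last equation shows that the log-likelihood at any $\beta$ in the model equals

$$-\sum_i\operatorname{Ent}(\hat p_i)-\sum_i\operatorname{kl}(\hat p_i,p_i(\beta)),$$

where $p_i(\beta)$ is the fitted probability. Its supremum is thus $-\sum_i\operatorname{Ent}(\hat p_i)$, and the second sum is at most 1 at $\hat\beta_\xi$. Let $\hat H$ be the summed squared Hellinger distance from $\hat p$ to the truth. Since $h^2\le\operatorname{kl}$, the triangle inequality gives $H(\hat\beta_\xi)^{1/2}\ge\hat H^{1/2}-1$.

Put $\zeta=c/8$, and suppose that $\hat H\le\zeta^3N$. Then all but at most $\zeta n$ indices satisfy $|\sqrt{v\hat p_i}-1|\le\zeta$, so

$$\sum_i\operatorname{Ent}(\hat p_i)\ge(1-\zeta)^3N\log(v/4).$$

The negative log-likelihood of the truth is $(1+o_p(1))N\log v$. Hence $\Lambda_\xi\le(3\zeta+o_p(1))N\log v$ uniformly over such models, which is incompatible with (12).

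With probability tending to one, every model satisfying (12) therefore has $H(\hat\beta_\xi)\ge\zeta^3N/2$. The risk is at least a constant multiple of $n^{a'-1}$. Letting $a'\uparrow a$ proves (ii).

*Part (iii).* Here $\kappa>3/2$, and $A=Pe^{-\rho}$ satisfies $A/n\to\infty$. Take logistic regression with $\beta^*=0$. Let the predictors be the $n$ coordinate vectors, each repeated at most $\lceil P/n\rceil$ times. If the predictors in $\xi$ cover $j$ observations, then $e^{\Lambda_\xi}=2^j$.

A set of at most $n/10$ observations corresponds to at most $P/5$ predictors. For large $n$, the models covering at most $n/10$ observations therefore have total weight at most

$$2^n\,2^{n/10}\sum_{k\le n}\frac{(A/5)^k}{k!}\le2^{1.1n}(n+1)\frac{(A/5)^n}{n!}.$$

The models of size $n$ have total weight at least $\binom Pne^{-\rho n}\ge(A/2)^n/n!$. The ratio of these bounds tends to zero. The posterior thus concentrates on models covering more than $n/10$ observations.

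For such a model, $\Lambda(\hat\beta_\xi)\ge\Lambda_\xi-1$ forces all but three of the covered responses to receive fitted probability at least $3/4$. Their true probability is $1/2$. Hence $H(\hat\beta_\xi)/n$ is bounded away from zero. $\square$

## REFERENCES

Abramovich, F., and Grinshtein, V. (2016), "Model Selection and Minimax Estimation in Generalized Linear Models," *IEEE Transactions on Information Theory*, 62, 3721–3730.

Baraud, Y., and Chen, J. (2024), "Robust Estimation of a Regression Function in Exponential Families," *Journal of Statistical Planning and Inference*, 233.

Barber, R. F., and Drton, M. (2015), "High-Dimensional Ising Model Selection With Bayesian Information Criteria," *Electronic Journal of Statistics*, 9, 567–607.

Birgé, L., and Massart, P. (2001), "Gaussian Model Selection," *Journal of the European Mathematical Society*, 3, 203–268.

Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026), "Beyond Modern Asymptotics for Log-Likelihood Ratios in Logistic Regression," preprint. (Cited from memory; not used in the proofs.)

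Chen, J. (2024), "Estimating a Regression Function in Exponential Families by Model Selection," *Bernoulli*, 30.

Chen, J., and Chen, Z. (2008), "Extended Bayesian Information Criteria for Model Selection With Large Model Spaces," *Biometrika*, 95, 759–771.

Chen, J., and Chen, Z. (2012), "Extended BIC for Small-n-Large-P Sparse GLM," *Statistica Sinica*, 22, 555–574.

Clarkson, K. L., and Shor, P. W. (1989), "Applications of Random Sampling in Computational Geometry, II," *Discrete & Computational Geometry*, 4, 387–421.

Dutta, K., Ezra, E., and Ghosh, A. (2016), "Two Proofs for Shallow Packings," *Discrete & Computational Geometry*, 56, 910–939.

Gale, D. (1963), "Neighborly and Cyclic Polytopes," *Proceedings of Symposia in Pure Mathematics*, 7, 225–232.

Jeong, S., and Ghosal, S. (2021), "Posterior Contraction in Sparse Generalized Linear Models," *Biometrika*, 108, 367–379.

Jiang, W. (2007), "Bayesian Variable Selection for High Dimensional Generalized Linear Models: Convergence Rates of the Fitted Densities," *The Annals of Statistics*, 35, 1487–1511.

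Lee, J., Chae, M., and Martin, R. (2024), "Advances in Bayesian Model Selection Consistency for High-Dimensional Generalized Linear Models," arXiv:2408.04359.

Li, H., and Lu, X. (2026), "Bernstein–von Mises Theorem for Sparse Generalized Linear Models," arXiv:2605.27137.

Liang, F., Song, Q., and Yu, K. (2013), "Bayesian Subset Modeling for High-Dimensional Generalized Linear Models," *Journal of the American Statistical Association*, 108, 589–606.

McMullen, P. (1970), "The Maximum Numbers of Faces of a Convex Polytope," *Mathematika*, 17, 179–184.

Schwarz, G. (1978), "Estimating the Dimension of a Model," *The Annals of Statistics*, 6, 461–464.

Seidel, R. (1995), "The Upper Bound Theorem for Polytopes: An Easy Proof of Its Asymptotic Version," *Computational Geometry*, 5, 115–116.

Spokoiny, V. (2012), "Parametric Estimation. Finite Sample Theory," *The Annals of Statistics*, 40, 2877–2909.

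Tang, Y., and Martin, R. (2023), "Empirical Bayes Inference in Sparse High-Dimensional Generalized Linear Models," arXiv:2303.07854.

Vapnik, V. N., and Chervonenkis, A. Ya. (1971), "On the Uniform Convergence of Relative Frequencies of Events to Their Probabilities," *Theory of Probability and Its Applications*, 16, 264–280.

Wilks, S. S. (1938), "The Large-Sample Distribution of the Likelihood Ratio for Testing Composite Hypotheses," *The Annals of Mathematical Statistics*, 9, 60–62.
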